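\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gx}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AO}{$\bm{(A_O)}$}
\newcommand{\AI}{$\bm{(A_I)}$}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Approximate Nash Equilibrium of Relative Investment\\ with Jump Risk: A Short Duality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo, Wang and Yu used a deterministic mean field equilibrium to build an $O(n^{-1/4})$-Nash equilibrium of an $n$-player CRRA relative performance game with common noise and Hawkes jumps. We give a short proof of their theorem, based on one budget identity and Young's inequality. It yields the smaller error $O(n^{-1})$ for the same strategies, and it also verifies the mean field equilibrium. As in their work, the jump rate function is bounded and Lipschitz, the types concentrate at a constant vector at a prescribed rate, and the strategies are roots of first-order conditions that lie in a fixed compact subset of $(-\infty,1)$. We prove this last property when the intensities are bounded away from zero. Otherwise it can fail, and it has to be assumed for their construction to apply.
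\end{abstract}

\section{Introduction}

\noindent{\it The Model Setup.}\quad We work in the market of Bo, Wang and Yu \cite{BWY}, with horizon $T>0$, interest rate $r\ge0$ and $n$ agents. A filtration $\Gx$ satisfying the usual conditions carries an $(n+1)$-dimensional Brownian motion $(W^0,\ldots,W^n)$ and a nonlinear Hawkes process $(N^1,\ldots,N^n)$. Thus the $N^i$ are counting processes without common jumps, and $M^i_t:=N^i_t-\int_0^t\Lambda^i_sds$ is a $\Gx$-martingale, where
\begin{equation}\label{eq:intensity}
\Lambda^i_t=f(\lambda^i_t),\qquad
d\lambda^i_t=\alpha_i(\kappa_i-\lambda^i_t)dt+\frac{\beta_i}{n}\sum_{j=1}^n\varsigma_j\,dN^j_t ,
\end{equation}
and $f:[0,\infty)\to[0,\infty)$ is bounded and Lipschitz. Dependence on $n$ is suppressed in the notation.

The admissible set $\mathcal A^i$ of agent $i$ consists of the $\Gx$-predictable processes with values in a compact subset of $(-\infty,1)$, which may depend on the process. A strategy $\pi^i\in\mathcal A^i$ generates the positive wealth
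\begin{equation}\label{eq:wealth}
\frac{dX^i_t}{X^i_{t-}}=r\,dt+\pi^i_t\big(b_i\,dt+\sigma_i\,dW^i_t+\sigma^0_i\,dW^0_t-dM^i_t\big),\qquad X^i_0=x_i .
\end{equation}
The payoff of agent $i$ is
\begin{equation}\label{eq:payoff}
J_i(\pi^1,\ldots,\pi^n):=\frac1{\gamma_i}\Ex\big[(X^i_T)^{\gamma_i}\bar X_T^{-\theta_i\gamma_i}\big],\qquad
\bar X_T:=\Big(\prod_{j=1}^nX^j_T\Big)^{1/n}.
\end{equation}
Her parameters, which do not depend on $n$, form the type
\[
o^i:=(x_i,\lambda^i_0,\alpha_i,\kappa_i,\beta_i,\varsigma_i,b_i,\sigma_i,\sigma^0_i,\gamma_i,\theta_i)\in(0,\infty)^9\times(0,1)\times[0,1].
\]

\begin{definition}[Approximate Nash Equilibrium]
An admissible profile $\bm\pi^*=(\pi^{*,1},\ldots,\pi^{*,n})$ is an $\varepsilon$-Nash equilibrium if $J_i(\pi^i,\pi^{*,-i})\le J_i(\bm\pi^*)+\varepsilon$ for all $i\le n$ and $\pi^i\in\mathcal A^i$. Here $(\pi^i,\pi^{*,-i})$ is $\bm\pi^*$ with its $i$th entry replaced by $\pi^i$.
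\end{definition}

\noindent{\it Literature Review.}\quad Lacker and Zariphopoulou \cite{LZ} solve this game explicitly when there are no jumps. For Hawkes jumps, \cite[Theorem 2.2]{BWY} gives a deterministic mean field equilibrium through the stochastic maximum principle, and \cite[Theorem 4.4]{BWY} turns it into an $O(n^{-1/4})$-Nash equilibrium. The proof of the latter theorem, the only one we know, goes through an auxiliary control problem with $n+2$ state variables. It uses a classical solution of the nonlocal HJB equation, a bound on its gradient, a comparison of two feedback maps and a change of measure. Jiang, Li, Wei and Zheng \cite{JLWZ} treat a variant with consumption and Poisson jumps, again by the maximum principle and an auxiliary control problem. Errors of order $n^{-1}$ are known in other models; see \cite{KLY} and, for identical investors without jumps, \cite[Theorem 2.9]{DRS}.

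The tools used below are classical. Bounding the loss of a given portfolio by means of a state price deflator is an idea from convex duality \cite{KLSX}, developed by Haugh, Kogan and Wang \cite{HKW}. The closest precedents for our inequality \eqref{eq:gap} are the bounds of Guasoni and Robertson \cite[Lemma 5]{GR} and of Rogers and Zaczkowski \cite[Theorem 2.1]{RZ}. Absorbing an agent's own share of the geometric mean into her exponent comes from \cite{LZ}. The Gronwall estimate for the intensities is the usual one for mean field Hawkes processes \cite{DFH}.

\medskip
\noindent{\it Our Contributions.}\quad We reprove both theorems of \cite{BWY}, with their strategies and their full class of deviations, and we lower the error to $O(n^{-1})$. The hypotheses are their assumption \AO\ on the types and the property \AI\ through which they define the strategies. Property \AI\ is automatic when the intensities are bounded away from zero, but it cannot be dropped in general; see Lemma~\ref{lem:roots} and Remark~\ref{rem:AI}.

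The simplification is that no best response in the $n$-player game is ever constructed. The equation defining the candidate strategy says exactly that the agent's marginal utility against the mean field benchmark becomes a deflator once its drift is removed. This gives one linear constraint on the wealth of every deviation. Young's inequality then bounds the gain from deviating by a quantity that does not involve the deviation and is quadratic in a fluctuation of size $n^{-1/2}$. From stochastic analysis we need only It\^o's formula and the Burkholder--Davis--Gundy inequality.

Section~\ref{sec:mfg} presents the strategies, the budget identity and the mean field equilibrium. Section~\ref{sec:nash} proves the main theorem, and Section~\ref{sec:con} concludes. The three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Mean Field Game Problem}\label{sec:mfg}

The following assumption of \cite{BWY} is in force throughout.
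\begin{itemize}
\item[] \AO: There is a vector $o=(x,\lambda_0,\alpha,\kappa,\beta,\varsigma,b,\sigma,\sigma^0,\gamma,\theta)\in[0,\infty)^9\times(0,1)\times[0,1]$, with $x$, $b$ and $\sigma+\sigma^0$ positive, such that $\frac1n\sum_{j\le n}F(o^j)-F(o)=O(n^{-1})$ for each bounded continuous function $F$.
\end{itemize}
We use it only for $F(z)=|z-o|^2/(1+|z-o|^2)$. With $d_j:=|o^j-o|$, this choice gives $\sum_{j\ge1}d_j^2<\infty$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:types}
\frac1n\sum_{j=1}^nd_j\le Cn^{-1/2}.
\end{equation}
Here and below, $C$ is a constant that does not depend on $n$, on the agent, on time or on a deviating strategy. Since $o^j\to o$, the set $\{o,o^1,o^2,\ldots\}$ is compact, and $x_i$, $\gamma_i$, $1-\gamma_i$ and $v_i:=\sigma_i^2+(\sigma_i^0)^2$ are bounded away from zero.

We give the representative agent the index $i=\infty$. Her type is $o$, so that $b_\infty=b$, $\gamma_\infty=\gamma$ and so on. Her intensity is the deterministic function
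\begin{equation}\label{eq:ell}
\Lambda^\infty_t:=f(\ell_t),\qquad \dot\ell_t=\alpha(\kappa-\ell_t)+\beta\varsigma f(\ell_t),\quad \ell_0=\lambda_0 .
\end{equation}
Her wealth follows \eqref{eq:wealth}, where $W^\infty$ is a Brownian motion, $N^\infty$ is a Poisson process with intensity $\Lambda^\infty$, and $W^0,W^\infty,N^\infty$ are independent. The set $\mathcal A^\infty$ is defined as before, with the augmented filtration of these three processes. Let $(\F^0_t)$ be the filtration of $W^0$.

\begin{definition}[Mean Field Equilibrium]
A strategy $\pi^*\in\mathcal A^\infty$ with wealth $X^*$ is a mean field equilibrium if it maximizes $\gamma^{-1}\Ex[(X^\infty_T)^\gamma m_T^{-\theta\gamma}]$ over $\mathcal A^\infty$ for the fixed benchmark $m_t=\exp\Ex[\log X^*_t\,|\,\F^0_t]$.
\end{definition}

Fix a compact set $\Xi\subset[0,\infty)$ in which the intensities $\Lambda^1,\ldots,\Lambda^n,\Lambda^\infty$ take their values for every $n$. The strategies of \cite{BWY} are the zeros in $\pi<1$ of
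\begin{align}
\Phi(\pi,\lambda)&:=b+(\gamma-1)v_\infty\pi-\theta\gamma(\sigma^0)^2\pi-\lambda\big[(1-\pi)^{\gamma-1}-1\big],\label{eq:Phi}\\
\Phi_i(t,\lambda,\pi)&:=b_i+(\gamma_i-1)v_i\pi-\theta_i\gamma_i\sigma^0_i\sigma^0\pi^*_t-\lambda\big[(1-\pi)^{\gamma_i-1}-1\big],\label{eq:Phii}
\end{align}
where $\pi^*_t$ is the zero of $\Phi(\cdot,\Lambda^\infty_t)$. Their construction rests on the following property.
\begin{itemize}
\item[] \AI: There is a compact interval $I\subset(-\infty,1)$ such that
\begin{itemize}
\item[(a)] $\Phi(\cdot,\Lambda^\infty_t)$ has a zero $\pi^*_t\in I$ for all $t\in[0,T]$;
\item[(b)] $\Phi_i(t,\lambda,\cdot)$ has a zero $\phi_i(t,\lambda)\in I$ for all $i<\infty$ and $(t,\lambda)\in[0,T]\times\Xi$.
\end{itemize}
\end{itemize}

\begin{lemma}\label{lem:roots}
If $\min\Xi>0$, then \AI\ holds. Under \AI{\rm(a)}, the zero $\pi^*_t$ is unique, positive and continuous in $t$. Under \AI, the functions $\phi_i$ are unique and continuous, and for $\lambda,\lambda'\in\Xi$,
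\begin{equation}\label{eq:lip}
|\phi_i(t,\lambda)-\phi_i(t,\lambda')|\le C|\lambda-\lambda'|,\qquad
|\phi_i(t,\lambda)-\pi^*_t|\le C\big(d_i+|\lambda-\Lambda^\infty_t|\big).
\end{equation}
\end{lemma}

\begin{remark}\label{rem:AI}
As $\lambda^i_t\ge\min\{\lambda^i_0,\kappa_i\}$, one can take $\min\Xi>0$ if $\inf f>0$, or if $\lambda_0,\kappa>0$ and $f$ is nondecreasing and positive on $(0,\infty)$. Lemmas 2.1 and 4.2 of \cite{BWY} assert \AI\ with no such condition, but it can fail when the intensity vanishes. For instance, if $f\equiv0$ and $b\ge(1-\gamma)v_\infty+\theta\gamma(\sigma^0)^2$, then $\Phi(\cdot,0)$ has no zero below $1$, and the strategies do not exist. We state our results under \AI\ so that they cover every case in which the construction of \cite{BWY} is valid.
\end{remark}

The candidate strategies are
\begin{equation}\label{eq:strategy}
\pi^{*,\infty}_t:=\pi^*_t,\qquad \pi^{*,i}_t:=\phi_i(t,\Lambda^i_{t-}),\quad i=1,\ldots,n,
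\end{equation}
where the left limit selects the predictable version. They are admissible, and $X^{*,i}$ denotes the corresponding wealth. Put $g_i(\lambda,\pi):=r+(b_i+\lambda)\pi-\frac12v_i\pi^2+\lambda\log(1-\pi)$. It\^o's formula gives
\begin{equation}\label{eq:log}
\log X^{*,i}_t=\log x_i+\int_0^tg_i(\Lambda^i_s,\pi^{*,i}_s)ds+\int_0^t\sigma^0_i\pi^{*,i}_sdW^0_s+Z^i_t ,
\end{equation}
with the idiosyncratic martingale $Z^i_t:=\int_0^t\sigma_i\pi^{*,i}_sdW^i_s+\int_0^t\log(1-\pi^{*,i}_s)dM^i_s$. The candidate benchmark is
\begin{equation}\label{eq:m}
m^*_t:=x\exp\Big\{\int_0^tg_\infty(\Lambda^\infty_s,\pi^*_s)ds+\int_0^t\sigma^0\pi^*_sdW^0_s\Big\}.
\end{equation}
Both theorems follow from the next identity.

\begin{lemma}[Budget identity]\label{lem:budget}
Assume \AI\ and let $i\in\{1,\ldots,n,\infty\}$; for $i=\infty$, part {\rm(a)} suffices. There is a bounded random variable $H^i$ such that the wealth $X^i$ of every $\pi^i\in\mathcal A^i$ satisfies
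\begin{equation}\label{eq:budget}
\Ex\bigg[e^{-H^i}(X^{*,i}_T)^{\gamma_i}(m^*_T)^{-\theta_i\gamma_i}\Big(\frac{X^i_T}{X^{*,i}_T}-1\Big)\bigg]=0 .
\end{equation}
Moreover, $H^\infty$ is deterministic. For $i\le n$ we have $H^i=\int_0^Th_i(t,\Lambda^i_t)dt$, where $h_i:[0,T]\times\Xi\to\R$ is continuous, $|h_i|\le C$ and $|h_i(t,\lambda)-h_i(t,\lambda')|\le C|\lambda-\lambda'|$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 2.2]{BWY}}]\label{thm:mfe}
Under \AI{\rm(a)}, the deterministic strategy $\pi^*$ is a mean field equilibrium, and its benchmark is the process $m^*$ in \eqref{eq:m}.
\end{theorem}

\begin{proof}
By \eqref{eq:log}, $\log X^{*,\infty}_t=\log m^*_t+Z^\infty_t$. Since $\pi^*$ is deterministic, $Z^\infty_t$ is centered and independent of $W^0$. Hence $m^*_t=\exp\Ex[\log X^{*,\infty}_t\,|\,\F^0_t]$.

Given any strategy in $\mathcal A^\infty$, let $R:=X^\infty_T/X^{*,\infty}_T$. Multiply the inequality $(R^\gamma-1)/\gamma\le R-1$ by $(X^{*,\infty}_T)^\gamma(m^*_T)^{-\theta\gamma}$ and take expectations. The left side becomes the gain over $\pi^*$. The right side vanishes by \eqref{eq:budget}, because $H^\infty$ is deterministic.
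\end{proof}

\section{Approximate Nash Equilibrium in the $n$-Player Game}\label{sec:nash}

Since $n^{-1}\le n^{-1/4}$, the next result contains the estimate of \cite[Theorem 4.4]{BWY}.

\begin{theorem}\label{thm:main}
Assume \AO\ and \AI; the latter holds in particular if $\min\Xi>0$. Then the profile $\bm\pi^*=(\pi^{*,1},\ldots,\pi^{*,n})$ in \eqref{eq:strategy} satisfies
\[
\sup_{\pi^i\in\mathcal A^i}J_i(\pi^i,\pi^{*,-i})\le J_i(\bm\pi^*)+\frac Cn\qquad\text{for all }n\ge1\text{ and }i\le n .
\]
\end{theorem}

The proof uses a law of large numbers that concerns the candidate profile only. Let $\bar X^*_T:=(\prod_{j\le n}X^{*,j}_T)^{1/n}$, and let $\|\cdot\|_p$ denote the $L^p$ norm.

\begin{lemma}\label{lem:lln}
Assume \AO\ and \AI, and let $i\le n$.
\begin{itemize}
\item[\rm(i)] For each $p\in\R$, the $p$th moments of $X^{*,i}_T$, $\bar X^*_T$ and $m^*_T$ are bounded uniformly in $(i,n)$.
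\item[\rm(ii)] There is a deterministic continuous function $\ell^i\ge0$, not depending on $n$, such that $|\ell^i_t-\ell_t|\le Cd_i$ and $\|\lambda^i_t-\ell^i_t\|_4\le Cn^{-1/2}$ for $t\in[0,T]$.
\item[\rm(iii)] $\|\log(\bar X^*_T/m^*_T)\|_4\le Cn^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lln}(ii), $f(\ell^i_t)$ is the $L^4$ limit of $\Lambda^i_t$ as $n\to\infty$, so it lies in the closed set $\Xi$. We may therefore define the constant $\bar H^i:=\int_0^Th_i(t,f(\ell^i_t))dt$ and set
\[
L:=e^{\bar H^i-H^i}(X^{*,i}_T)^{\gamma_i}(m^*_T)^{-\theta_i\gamma_i},\qquad
Y:=H^i-\bar H^i-\theta_i\gamma_i\log\frac{\bar X^*_T}{m^*_T}.
\]
Then $\gamma_iJ_i(\bm\pi^*)=\Ex[Le^Y]$. Since $|H^i-\bar H^i|\le C\int_0^T|\lambda^i_t-\ell^i_t|dt$, parts (ii) and (iii) of Lemma~\ref{lem:lln} give
\begin{equation}\label{eq:Y}
\|Y\|_4\le Cn^{-1/2}.
\end{equation}

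Let agent $i$ deviate to $\pi^i\in\mathcal A^i$, and put $R:=X^i_T/X^{*,i}_T$. The wealth of the other agents does not change, so the geometric mean becomes $\bar X^*_TR^{1/n}$. Thus
\[
\gamma_iJ_i(\pi^i,\pi^{*,-i})=\Ex[Le^YR^a],\qquad a:=\gamma_i(1-\theta_i/n)\in[0,\gamma_i].
\]
Young's inequality gives $e^YR^a\le aR+(1-a)e^{Y/(1-a)}$, and \eqref{eq:budget} gives $\Ex[LR]=\Ex[L]$. Therefore
\begin{equation}\label{eq:gap}
\gamma_i\big(J_i(\pi^i,\pi^{*,-i})-J_i(\bm\pi^*)\big)\le\Ex[L\psi(Y)],\qquad \psi(y):=a+(1-a)e^{y/(1-a)}-e^y .
\end{equation}
The right side no longer depends on $\pi^i$.

Let $q:=\sup_j(1-\gamma_j)^{-1}<\infty$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(y)\le qe^{q|y|}$, so $\psi(y)\le\frac q2y^2e^{q|y|}$. By the Cauchy--Schwarz inequality,
\[
\Ex[L\psi(Y)]\le\tfrac q2\,\|Y\|_4^2\,\big\|Le^{q|Y|}\big\|_2 .
\]
Because $|H^i|,|\bar H^i|\le C$,
\[
Le^{q|Y|}\le C\big(1+X^{*,i}_T\big)\Big(1+\frac1{m^*_T}\Big)\Big(\frac{\bar X^*_T}{m^*_T}+\frac{m^*_T}{\bar X^*_T}\Big)^q .
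\]
This has $L^2$ norm at most $C$, by Lemma~\ref{lem:lln}(i) and H\"older's inequality. Now \eqref{eq:Y} yields $\Ex[L\psi(Y)]\le C/n$, and the theorem follows from \eqref{eq:gap} and $\inf_i\gamma_i>0$.
\end{proof}

\begin{remark}
The deviation enters only through $\Ex[LR]=\Ex[L]$. No uniform moment bound on its wealth is required, which matters because the strategies in $\mathcal A^i$ have no common bounds. The rate improves because the first-order effect of $Y$ cancels between the two payoffs, as expressed by $\psi'(0)=0$.
\end{remark}

\section{Conclusions}\label{sec:con}

Under \AO\ and \AI, one budget identity verifies the mean field equilibrium of \cite{BWY} and shows that the induced profile is an $O(n^{-1})$-Nash equilibrium. The dynamics of the Hawkes intensities enter only through their boundedness and their concentration in $L^4$. We have not proved a matching lower bound on the error. That question remains for future work, as do unbounded jump rate functions and random limiting types.

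\appendix
\section{Proofs of the Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
Suppose $\min\Xi>0$. Then $\Phi(\pi,\lambda)$ tends to $+\infty$ as $\pi\to-\infty$ and to $-\infty$ as $\pi\uparrow1$, uniformly in $\lambda\in\Xi$. This gives (a). As $\pi^*$ and the types are bounded, and $v_i$ and $1-\gamma_i$ are bounded away from zero, the same limits hold for $\Phi_i$ uniformly in $(i,t,\lambda)$. This gives (b).

For the other claims, note that $\partial_\pi\Phi\le-c$ and $\partial_\pi\Phi_i\le-c$, where $c:=\inf_i(1-\gamma_i)v_i>0$. So the zeros are unique, and $\pi^*_t>0$ because $\Phi(0,\lambda)=b>0$. Moreover, for every $\pi\in I$,
\begin{equation}\label{eq:stab}
c|\pi^*_t-\pi|\le|\Phi(\pi,\Lambda^\infty_t)|,\qquad c|\phi_i(t,\lambda)-\pi|\le|\Phi_i(t,\lambda,\pi)|.
\end{equation}
Taking $\pi=\pi^*_s$ in the first inequality and letting $t\to s$ shows that $\pi^*$ is continuous. The right side of \eqref{eq:Phii} is a smooth function of $(o^i,\pi^*_t,\lambda,\pi)$, hence Lipschitz on the compact range of these variables. Taking $\pi=\phi_i(s,\lambda')$ in the second inequality thus gives
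\[
|\phi_i(t,\lambda)-\phi_i(s,\lambda')|\le C\big(|\pi^*_t-\pi^*_s|+|\lambda-\lambda'|\big).
\]
This proves continuity and the first bound in \eqref{eq:lip}. For the second bound, take $\pi=\pi^*_t$ and compare $\Phi_i(t,\lambda,\pi^*_t)$ with $\Phi_\infty(t,\Lambda^\infty_t,\pi^*_t)=\Phi(\pi^*_t,\Lambda^\infty_t)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Consider the marginal utility $P_t:=(X^{*,i}_t)^{\gamma_i-1}(m^*_t)^{-\theta_i\gamma_i}$. (For $i=\infty$ it is the adjoint process of \cite{BWY}, up to a deterministic factor.) By \eqref{eq:log}, \eqref{eq:m} and It\^o's formula,
\[
\frac{dP_t}{P_{t-}}=k_t\,dt+u_t\,dW^i_t+u^0_t\,dW^0_t+w_t\,dM^i_t ,
\]
where
\begin{gather*}
u_t=(\gamma_i-1)\sigma_i\pi^{*,i}_t,\qquad
u^0_t=(\gamma_i-1)\sigma^0_i\pi^{*,i}_t-\theta_i\gamma_i\sigma^0\pi^*_t,\qquad
w_t=(1-\pi^{*,i}_t)^{\gamma_i-1}-1,\\
k_t=(\gamma_i-1)g_i(\Lambda^i_{t-},\pi^{*,i}_t)-\theta_i\gamma_i\,g_\infty(\Lambda^\infty_t,\pi^*_t)
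+\tfrac12\big(u_t^2+(u^0_t)^2\big)+\Lambda^i_{t-}\big(w_t-\log(1+w_t)\big).
\end{gather*}
Set $H^i:=\int_0^Tk_tdt$. For $i=\infty$ it is deterministic. For $i\le n$, substituting $\pi^{*,i}_t=\phi_i(t,\Lambda^i_{t-})$ gives $k_t=h_i(t,\Lambda^i_{t-})$. The function $h_i$ has the stated properties by Lemma~\ref{lem:roots}, since $\phi_i$ takes values in $I$.

Let $D_t:=P_t\exp\{-rt-\int_0^tk_sds\}$. The product rule and \eqref{eq:wealth} give
\begin{align*}
\frac{d(D_tX^i_t)}{D_{t-}X^i_{t-}}
&=\pi^i_t\big[b_i+\sigma_iu_t+\sigma^0_iu^0_t-\Lambda^i_{t-}w_t\big]dt\\
&\quad+(u_t+\sigma_i\pi^i_t)dW^i_t+(u^0_t+\sigma^0_i\pi^i_t)dW^0_t+(w_t-\pi^i_t-\pi^i_tw_t)dM^i_t .
\end{align*}
The square bracket equals $\Phi_i(t,\Lambda^i_{t-},\pi^{*,i}_t)$, which is zero. The three remaining integrands and the intensity are bounded, so localization and Gronwall's inequality show that $DX^i$ is a square-integrable martingale. This applies to $X^{*,i}$ as well. Hence $\Ex[D_TX^i_T]=D_0x_i=\Ex[D_TX^{*,i}_T]$, which is \eqref{eq:budget}.
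\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
(i) By It\^o's formula, with $\pi=\pi^{*,i}_t\in I$, the process $(X^{*,i})^p$ has relative drift
\[
p(r+b_i\pi)+\tfrac12p(p-1)v_i\pi^2+\Lambda^i_t\big[(1-\pi)^p-1+p\pi\big]\le C_p ,
\]
where $C_p$ does not depend on $(i,n)$. So $e^{-C_pt}(X^{*,i}_t)^p$ is a positive supermartingale, and $\Ex[(X^{*,i}_T)^p]\le x_i^pe^{C_pT}$. The arithmetic--geometric mean inequality gives $(\bar X^*_T)^p\le\frac1n\sum_j(X^{*,j}_T)^p$. Finally, $m^*_T$ is lognormal.

For (ii) and (iii) we use the Burkholder--Davis--Gundy inequality in the form $\|V_t\|_4^2\le C\|[V]_T\|_2$, valid for $t\le T$ and any local martingale $V$ with $V_0=0$. Let $V$ be either $\frac1n\sum_j\varsigma_jM^j$ or $\frac1n\sum_jZ^j$. The integrands are uniformly bounded, the $W^j$ are independent and the $N^j$ have no common jumps, so $[V]_T\le Cn^{-2}\sum_j(T+N^j_T)$. Also $\|N^j_T\|_2\le C$, because $f$ is bounded. Hence
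\begin{equation}\label{eq:mart}
\Big\|\frac1n\sum_{j=1}^n\varsigma_jM^j_t\Big\|_4+\Big\|\frac1n\sum_{j=1}^nZ^j_t\Big\|_4\le Cn^{-1/2},\qquad t\in[0,T].
\end{equation}

(ii) Define $\ell^i$ by the linear equation $\dot\ell^i_t=\alpha_i(\kappa_i-\ell^i_t)+\beta_i\varsigma f(\ell_t)$ with $\ell^i_0=\lambda^i_0$. Subtracting \eqref{eq:ell} and applying Gronwall's inequality gives $|\ell^i_t-\ell_t|\le Cd_i$. By \eqref{eq:intensity},
\[
\lambda^i_t-\ell^i_t=-\alpha_i\int_0^t(\lambda^i_s-\ell^i_s)ds+\frac{\beta_i}n\sum_{j=1}^n\varsigma_jM^j_t
+\frac{\beta_i}n\sum_{j=1}^n\int_0^t\big(\varsigma_jf(\lambda^j_s)-\varsigma f(\ell_s)\big)ds .
\]
The last integrand is at most $C(d_j+|\lambda^j_s-\ell^j_s|)$ in absolute value. The function $\rho(t):=\max_{j\le n}\|\lambda^j_t-\ell^j_t\|_4$ is bounded on $[0,T]$, as each $N^j_T$ lies in $L^4$. By \eqref{eq:types} and \eqref{eq:mart}, it satisfies $\rho(t)\le Cn^{-1/2}+C\int_0^t\rho(s)ds$. Gronwall's inequality gives $\rho(t)\le Cn^{-1/2}$.

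(iii) Averaging \eqref{eq:log} over the agents and subtracting $\log m^*_T$ gives
\begin{equation}\label{eq:dec}
\log\frac{\bar X^*_T}{m^*_T}=\frac1n\sum_{j=1}^n\log\frac{x_j}{x}+\frac1n\sum_{j=1}^nZ^j_T+\int_0^TA_t\,dt+\int_0^TB_t\,dW^0_t ,
\end{equation}
where $A_t:=\frac1n\sum_jg_j(\Lambda^j_t,\pi^{*,j}_t)-g_\infty(\Lambda^\infty_t,\pi^*_t)$ and $B_t:=\frac1n\sum_j\sigma^0_j\pi^{*,j}_t-\sigma^0\pi^*_t$. For each $t$ we have $\Lambda^j_{t-}=\Lambda^j_t$ almost surely. So \eqref{eq:lip} and the bound $|\ell^j_t-\ell_t|\le Cd_j$ yield
\[
|A_t|+|B_t|\le\frac Cn\sum_{j=1}^n\big(d_j+|\lambda^j_t-\ell^j_t|\big).
\]
By \eqref{eq:types} and (ii), $\|A_t\|_4+\|B_t\|_4\le Cn^{-1/2}$. The first two terms on the right of \eqref{eq:dec} have $L^4$ norm at most $Cn^{-1/2}$, by \eqref{eq:types} and \eqref{eq:mart}. So do the last two, since
\[
\Big\|\int_0^TA_t\,dt\Big\|_4\le\int_0^T\|A_t\|_4\,dt,\qquad
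\Big\|\int_0^TB_t\,dW^0_t\Big\|_4^2\le C\int_0^T\|B_t\|_4^2\,dt .\qedhere
\]
\end{proof}

\end{document}
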